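\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\D}{\mathrm{d}}

\title{On the Local Linearization of $(x,u)$-Flat Two-Input Systems
by Prolongations: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gst\"ottner, Kolar and Sch\"oberl proved that a smooth $(x,u)$-flat
system with two non-redundant inputs becomes static feedback
linearizable, locally around generic points, when one suitably
transformed input is prolonged. We give a simpler proof of their
theorem. A single chain rule argument shows that the flat
parameterization of the prolonged system has an inverse. The rank and
counting statements on which the earlier proofs are built are not
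needed, and come out as consequences. We recover the triangular
structure of the derivatives of the flat output, the exact number of
prolongations, and the generalized Brunovsky state used in tracking
control.
\end{abstract}

\section{Introduction}

Flatness goes back to Fliess, L\'evine, Martin and Rouchon, see
\citet{FLMR95,FLMR99}, and is a standard tool for trajectory planning
and tracking. A control system
\begin{equation}\label{eq:sys}
  \dot x=f(x,u)
\end{equation}
with $n$ states and $m$ inputs is called flat if $x$ and $u$ are
functions of an $m$-tuple $y$ and finitely many of its time
derivatives, where $y$ is itself a function of $x$, $u$ and derivatives
of $u$, and obeys no differential equation. If this flat output has the
form $y=\varphi(x,u)$, the system is called $(x,u)$-flat. Our subject
is the case $m=2$. Throughout, all functions are smooth,
$\operatorname{rank}(\partial_uf)=2$, and all statements are local.

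\citet{GKS20} showed that, around generic points, such a system is
linearized by a very simple dynamic extension. One differentiates the
first component of $y$ until the input appears, takes this derivative
as a new input $v$, and completes it by any second input $w$. After
$r_1+r_2-n$ prolongations of $v$ the system is static feedback
linearizable. Here $r_j$ is the highest order with which $y^j$ enters
the parameterization of $x$ and $u$. The theorem is used in the
flatness test of \citet{GKS21a}, and a discrete-time version is given
in \citet{SKS25}.

The original proof determines the dimensions of a sequence of
codistributions. From these it derives a rank condition, the triangular
structure of the derivatives of $y$, and a count of variables. The
shortest proof known to us is contained in the proof of Proposition~4
of \citet{GKS22}. It avoids the codistributions but follows a similar
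route. With $k_1,k_2$ the relative degrees, and after setting aside the
case of a linearizing output, it shows in turn that
\begin{enumerate}
\item[(i)] the $k_2$-th derivative of $y^2$ does not contain $w$,
\item[(ii)] $w$ first appears in the $r_2$-th derivative of $y^2$,
\item[(iii)] $r_1-k_1=r_2-k_2$,
\item[(iv)] $k_1+r_2=n$.
\end{enumerate}
Each of these steps asks which functions of $x$, or of $x$ and $u$, can
be formed from the derivatives of $y$ by eliminating the other
variables. The diffeomorphism is then obtained by counting variables.
For any number of inputs, \citet[Theorem~5]{HGS26} start from the
parameterization of the prolonged system, as we do, but there the
decisive equality of dimensions is a hypothesis.

We prove invertibility first, and without any of (i)--(iv). We express
the derivatives of $y^j$ of order less than $r_j$ by the state and the
input derivatives, and differentiate this identity with respect to the
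\emph{higher} derivatives of $y$. The left hand side gives zero. The
right hand side then shows that only the state of the prolonged system
can occur. No elimination and no case distinction is involved, and
(i)--(iv) can be read off afterwards.

The statements and the choice of $v$ are those of \citet{GKS20}.
Differentiating with respect to the highest derivative of a flat output
is a classical device, familiar from the ruled manifold criterion of
\citet{Sluis93} and \citet{Rouchon94}; see also \citet{KSS16} for the
structure of the parameterization. The earlier proofs also use that a
leading coefficient is preserved under time differentiation. They apply
this to $y$ as a function of the inputs, whereas we apply it to $w$ as
a function of $y$. Our contribution is the proof that results from this
reversal.

Sections~\ref{se:not} and~\ref{se:pre} contain the notation and the
definitions. The proof is given in Section~\ref{se:main}, and
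Section~\ref{se:app} recalls its consequence for tracking control.
Appendix~\ref{app:a} contains an example. Appendix~\ref{app:b} extends
the results to non-generic points at which the input transformation is
regular.

\section{Notation}\label{se:not}

Superscripts label components, and $h_\alpha$ is the $\alpha$-th time
derivative of a function $h=h_0$. We put $h_{[a,b]}=(h_a,\ldots,h_b)$,
which is empty for $b<a$, and $h_{[b]}=h_{[0,b]}$. For a multi-index
$A=(a_1,a_2)$ and an integer $c$, let
\[
  y_A=(y^1_{a_1},y^2_{a_2}),\quad
  y_{[A]}=(y^1_{[a_1]},y^2_{[a_2]}),\quad
  A+c=(a_1+c,a_2+c),\quad \#A=a_1+a_2 .
\]
Inequalities between multi-indices are meant componentwise. Two sets of
variables will be in use. Partial derivatives with respect to states,
inputs and input derivatives are written $\partial_xh$,
$\partial_{u_\alpha}h$, and those with respect to the derivatives of
the flat output are written $\partial h/\partial y^j_\alpha$.

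\section{Preliminaries}\label{se:pre}

This section only recalls the usual setting. Every function depends on
finitely many of the coordinates $x,u,u_1,\ldots$, and its time
derivative is
\[
  \dot h=(\partial_xh)\,f(x,u)
        +\sum_{\alpha\ge0}(\partial_{u_\alpha}h)\,u_{\alpha+1}.
\]
A static feedback $(v,w)=\Phi(x,u)$ is regular if $\partial_u\Phi$ is
invertible. In that case $x,v,w,v_1,w_1,\ldots$ are coordinates as
well, as one sees by differentiating the feedback and its inverse in
time.

A pair $y=\varphi(x,u)$ is a flat output on an open set if there the
differentials $\D y^j_\alpha$, $j=1,2$, $\alpha\ge0$, are linearly
independent, and $x$ and $u$ are functions of finitely many
$y^j_\alpha$. Then every function $h$ is a function of finitely many
$y^j_\alpha$, and $\partial h/\partial y^j_\alpha$ is well defined as
the coefficient of $\D y^j_\alpha$ in $\D h$. In these variables,
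$\dot h=\sum_{j,\alpha}y^j_{\alpha+1}\,\partial h/\partial y^j_\alpha$.
Thus, if $h$ is a function of $y_{[A]}$ with $A\ge0$, then $h_\alpha$
is a function of $y_{[A+\alpha]}$ and
\begin{equation}\label{eq:lead}
  \frac{\partial h_\alpha}{\partial y^j_{a_j+\alpha}}
  =\frac{\partial h}{\partial y^j_{a_j}} .
\end{equation}

Since $\operatorname{rank}(\partial_uf)=2$, the input is a function of
$(x,\dot x)$. So $y$ is a function of $x$ and its time derivatives, and
both components of $y$ must enter the expression for $x$. Let
$r_j-1\ge0$ be the highest order with which $y^j$ does so, and let
$R=(r_1,r_2)$. Then
\begin{equation}\label{eq:par}
  x=F_x(y_{[R-1]}),\qquad u=F_u(y_{[R]}).
\end{equation}
By \eqref{eq:lead}, $\dot x=f(x,u)$ depends on $y^j_{r_j}$, and hence
so does $u$. Thus $R$ is the usual minimal multi-index of the
parameterization.

The relative degree $k_j$ is the smallest order for which $y^j_{k_j}$
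depends on $u$. It exists because at most $n$ functions of $x$ are
independent. With $K=(k_1,k_2)$, the tuple $y_{[K-1]}$ is a function of
$x$, and $y_K$ is a function of $(x,u)$ and therefore of $y_{[R]}$. In
particular $K\le R$.

At a given point, $K$ and $R$ refer to a sufficiently small
neighborhood. The point is \emph{generic} if the dependences just
described are present at the point itself, that is, if there
\begin{equation}\label{eq:gen}
  \partial_uy^j_{k_j}\neq0,\qquad
  \frac{\partial u}{\partial y^j_{r_j}}\neq0,\qquad j=1,2 .
\end{equation}
Generic points form an open and dense set.\footnote{Openness is clear.
Passing to an open subset can only raise $K$ and lower $R$, and
$K\le R$. So every nonempty open set contains one on which no further
shrinking changes $K$ or $R$. There each condition in \eqref{eq:gen}
holds on an open and dense subset.} The earlier proofs work at generic
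points too, tacitly in \citet{GKS20} and explicitly in \citet{GKS22}.

\section{Main results}\label{se:main}

We first prove Theorem~3 and Corollary~4 of \citet{GKS20}, and then
their Theorem~5 on generalized Brunovsky states.

\subsection{Linearization by prolongations}

Consider the static feedback
\begin{equation}\label{eq:fb}
  v=y^1_{k_1}=\varphi^1_{k_1}(x,u),\qquad w=g(x,u),
\end{equation}
where $g$ is any function that makes it regular. At a generic point
such a $g$ exists by \eqref{eq:gen}. A bar indicates that a function is
written in the new inputs. We put
\[
  d=r_1-k_1\ge0,\qquad z=(x,v_{[d-1]}).
\]
Prolonging $v$ a total of $d$ times gives the system
\begin{equation}\label{eq:prol}
  \dot x=\bar f(x,v,w),\qquad
  \dot v_\alpha=v_{\alpha+1}\quad(0\le\alpha<d)
\end{equation}
with state $z$ and input $(v_d,w)$.

\begin{thm}\label{thm:main}
Let $y=\varphi(x,u)$ be a flat output of the two-input system
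\eqref{eq:sys}, and apply a regular feedback \eqref{eq:fb} near a
generic point. Then $d=r_1-k_1=r_2-k_2=\#R-n$, and
\begin{equation}\label{eq:form}
\begin{aligned}
  y_{[K-1]}&=\varphi_{[K-1]}(x),\\
  y_{K+\beta}&=\bigl(v_\beta,\ \bar\varphi^2_{k_2+\beta}(x,v_{[\beta]})\bigr),
     \qquad 0\le\beta<d,\\
  y_R&=\bigl(v_d,\ \bar\varphi^2_{r_2}(x,v_{[d]},w)\bigr).
\end{aligned}
\end{equation}
The maps $z\mapsto y_{[R-1]}$ and $(z,v_d,w)\mapsto y_{[R]}$ given by
\eqref{eq:form} are local diffeomorphisms.
\end{thm}

\begin{proof}
The input $u$ is a function of $(x,v,w)$, and neither $x$ nor
$v=y^1_{k_1}$ depends on $y^2_{r_2}$. So \eqref{eq:gen} gives
$\lambda:=\partial w/\partial y^2_{r_2}\neq0$. By \eqref{eq:par} and
\eqref{eq:lead}, the new coordinates satisfy, for all $\alpha\ge0$,
\begin{equation}\label{eq:groups}
  z=F_z(y_{[R-1]}),\qquad
  v_{d+\alpha}=y^1_{r_1+\alpha},\qquad
  w_\alpha=G_\alpha(y_{[R+\alpha]}),\qquad
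  \frac{\partial w_\alpha}{\partial y^2_{r_2+\alpha}}=\lambda .
\end{equation}
Write $y_{[R-1]}$ in these coordinates: for some $l\ge0$,
\begin{equation}\label{eq:id}
  y_{[R-1]}=H(z,v_{[d,d+l]},w_{[l]}).
\end{equation}
Differentiate \eqref{eq:id} with respect to $y^2_{r_2+l}$. This
variable is absent on the left, and by \eqref{eq:groups} it enters the
right only through $w_l$. Hence
\begin{equation}\label{eq:key}
  0=\lambda\,\partial_{w_l}H ,
\end{equation}
and $H$ is free of $w_l$. The same step removes $w_{l-1},\ldots,w$ in
turn. Now $y^1_{r_1+\alpha}$ enters \eqref{eq:id} only through
$v_{d+\alpha}$, and differentiating with respect to it gives
$0=\partial_{v_{d+\alpha}}H$. Therefore
\[
  y_{[R-1]}=H(z).
\]
One time derivative, taken with \eqref{eq:prol}, shows that $y_{[R]}$
is a function of $(z,v_d,w)$. Conversely, \eqref{eq:groups} expresses
$z$ by $y_{[R-1]}$, and $(z,v_d,w)$ by $y_{[R]}$. Each of these tuples
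consists of independent variables, so in both cases the two maps are
mutually inverse diffeomorphisms.

The rest is read off. Comparing dimensions gives $r_1-k_1=d=\#R-n$, and
interchanging the roles of $y^1$ and $y^2$ gives $r_2-k_2=\#R-n$. For
$0\le\beta<d$, the function $y^2_{k_2+\beta}$ thus belongs to
$y_{[R-1]}$ and depends on $z$ only. As the $\beta$-th derivative of a
function of $(x,v,w)$, it contains no $v_\alpha$ with $\alpha>\beta$.
This proves \eqref{eq:form}.
\end{proof}

Since \eqref{eq:form} is invertible, $w$ does occur in
$\bar\varphi^2_{r_2}$. For $d>0$, the line $\beta=0$ shows
$\operatorname{rank}(\partial_u\varphi_K)=1$. The case $d=0$ of a
linearizing output is included in the proof.

\begin{cor}\label{cor:lin}
Near a generic point, an $(x,u)$-flat two-input system becomes static
feedback linearizable, with linearizing output $y$, after $\#R-n$
prolongations of the input $v$ of \eqref{eq:fb}.
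\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, $y_{[R-1]}=H(z)$ is a state transformation
of \eqref{eq:prol}, and taking $y_R$ as input is a regular static
feedback. In these variables \eqref{eq:prol} consists of two integrator
chains of lengths $r_1$ and $r_2$.
\end{proof}

\begin{rem}
The two diffeomorphisms and the equality $d=\#R-n$ were obtained
without using that $y^2$ is a function of $(x,u)$. So
Corollary~\ref{cor:lin} remains valid if $y^2$ also depends on input
derivatives, near points where \eqref{eq:fb} is regular and
$\lambda\ne0$. Compare \citet[Theorem~5]{HGS26}, and the relations for
generalized relative degrees in the appendix of \citet{GKS21a}.
\end{rem}

\subsection{Generalized Brunovsky states}

A generalized state is an $n$-tuple of functions of the state, the
input and input derivatives whose Jacobian matrix with respect to $x$
is regular. It is a generalized Brunovsky state if it has the form
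$y_{[\kappa-1]}$, see \citet{DR98} and \citet{KRS17}. As in the proof
in \citet{GKS20}, the Jacobian matrix is formed after the feedback
\eqref{eq:fb}, that is, with $v$, $w$ and their derivatives held fixed.

\begin{thm}\label{thm:bru}
Under the assumptions of Theorem~\ref{thm:main}, let
$\kappa=(k_1,r_2)$. Then $\kappa\le R$, $\#\kappa=n$, and
$\tilde x_B=y_{[\kappa-1]}$ is a generalized Brunovsky state of the
system with inputs $(v,w)$. Moreover,
$\operatorname{rank}(\partial F_x/\partial\tilde x_B)=n$.
\end{thm}

\begin{proof}
We have $k_1\le r_1$ and $\#\kappa=\#R-d=n$. Up to ordering,
$y_{[R-1]}=(\tilde x_B,v_{[d-1]})$. By Theorem~\ref{thm:main},
\[
  x=F_x\bigl(\bar\varphi_{[\kappa-1]}(x,v_{[d-1]}),\,v_{[d-1]}\bigr).
\]
Differentiation with respect to $x$ shows that the $n\times n$ matrices
$\partial F_x/\partial\tilde x_B$ and
$\partial_x\bar\varphi_{[\kappa-1]}$ are inverse to each other.
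\end{proof}

Interchanging $y^1$ and $y^2$, also in \eqref{eq:fb}, gives the same
result for $\kappa=(r_1,k_2)$.

\section{Application}\label{se:app}

For completeness, we recall how \eqref{eq:form} yields the tracking law
of \citet{KRS17} and \citet{GKS20}. The case of more inputs is treated
in \citet{GKS21b}. Let $y^*$ be a reference trajectory and $e=y-y^*$.
The goal is
\begin{equation}\label{eq:err}
  e^j_{\kappa_j}+\sum_{\beta=0}^{\kappa_j-1}c^{j,\beta}e^j_\beta=0,
  \qquad j=1,2,
\end{equation}
with prescribed constants $c^{j,\beta}$.

Since $y^1_{[k_1-1]}$ is a function of $x$, the equation for $j=1$ and
its first $d$ derivatives determine values for $v,v_1,\ldots,v_d$
recursively from $x$ and $y^*_{[R]}$. Then \eqref{eq:form} gives
$y^2_{[r_2-1]}$, the equation for $j=2$ gives $y^2_{r_2}$, and the last
line of \eqref{eq:form} can be solved for $w$. Inverting \eqref{eq:fb},
we obtain $u$ as a function of $x$ and $y^*_{[R]}$ alone. In the closed
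loop the first error equation holds by the choice of $v$. Hence the
derivatives of $v$ take the computed values, and the second error
equation holds too. This is valid as long as the computed values stay
in the neighborhood of Theorem~\ref{thm:main}.

\section{Conclusion}

The local linearization of $(x,u)$-flat two-input systems by
prolongations follows from the chain rule, once the inputs are regarded
as functions of the flat output. The proof also shows where the number
of inputs matters. After $v$ has been chosen, one input and one
component of the flat output remain. The leading coefficient $\lambda$
is then a scalar, and it is nonzero by the definition of $r_2$. With
more inputs it would be a matrix, and the definition of $R$ would only
guarantee that its columns are nonzero.

\begin{thebibliography}{99}

\bibitem[Delaleau and Rudolph(1998)]{DR98}
Delaleau, E. and Rudolph, J. (1998).
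Control of flat systems by quasi-static feedback of generalized states.
\emph{International Journal of Control}, 71(5), 745--765.

\bibitem[Fliess et~al.(1995)]{FLMR95}
Fliess, M., L\'evine, J., Martin, P., and Rouchon, P. (1995).
Flatness and defect of non-linear systems: introductory theory and
examples. \emph{International Journal of Control}, 61(6), 1327--1361.

\bibitem[Fliess et~al.(1999)]{FLMR99}
Fliess, M., L\'evine, J., Martin, P., and Rouchon, P. (1999).
A Lie-B\"acklund approach to equivalence and flatness of nonlinear
systems. \emph{IEEE Transactions on Automatic Control}, 44(5),
922--937.

\bibitem[Gst\"ottner et~al.(2020)]{GKS20}
Gst\"ottner, C., Kolar, B., and Sch\"oberl, M. (2020).
On the linearization of flat two-input systems by prolongations and
applications to control design. \emph{IFAC-PapersOnLine}, 53(2),
5479--5486. arXiv:1910.07215.

\bibitem[Gst\"ottner et~al.(2021a)]{GKS21a}
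Gst\"ottner, C., Kolar, B., and Sch\"oberl, M. (2021a).
Necessary and sufficient conditions for the linearizability of
two-input systems by a two-dimensional endogenous dynamic feedback.
arXiv:2106.14722.

\bibitem[Gst\"ottner et~al.(2021b)]{GKS21b}
Gst\"ottner, C., Kolar, B., and Sch\"oberl, M. (2021b).
Tracking control for $(x,u)$-flat systems by quasi-static feedback of
classical states. arXiv:2110.12995.

\bibitem[Gst\"ottner et~al.(2022)]{GKS22}
Gst\"ottner, C., Kolar, B., and Sch\"oberl, M. (2022).
A flat system possessing no $(x,u)$-flat output. arXiv:2206.03845.

\bibitem[Hartl et~al.(2026)]{HGS26}
Hartl, G., Gst\"ottner, C., and Sch\"oberl, M. (2026).
On the linearization of flat multi-input systems via prolongations.
arXiv:2602.17562.

\bibitem[Kolar et~al.(2016)]{KSS16}
Kolar, B., Sch\"oberl, M., and Schlacher, K. (2016).
Properties of flat systems with regard to the parameterization of the
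system variables by the flat output. \emph{IFAC-PapersOnLine}, 49(18),
814--819.

\bibitem[Kolar et~al.(2017)]{KRS17}
Kolar, B., Rams, H., and Schlacher, K. (2017).
Time-optimal flatness based control of a gantry crane.
\emph{Control Engineering Practice}, 60, 18--27.

\bibitem[Rouchon(1994)]{Rouchon94}
Rouchon, P. (1994).
Necessary condition and genericity of dynamic feedback linearization.
\emph{Journal of Mathematical Systems, Estimation, and Control}, 4(2).

\bibitem[Schrotshamer et~al.(2025)]{SKS25}
Schrotshamer, J., Kolar, B., and Sch\"oberl, M. (2025).
Flatness of two-input discrete-time systems and their linearization.
arXiv:2510.27380.

\bibitem[Sluis(1993)]{Sluis93}
Sluis, W. (1993).
A necessary condition for dynamic feedback linearization.
\emph{Systems \& Control Letters}, 21, 277--283.

\end{thebibliography}

\appendix

\section{Example}\label{app:a}

Take the vehicle model used in \citet{GKS20},
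\[
  \dot x^1=\sin(x^3)u^1,\qquad \dot x^2=\cos(x^3)u^1,\qquad
  \dot x^3=u^2,
\]
on the set $|x^3|<\pi/2$, $u^1>0$, with the flat output $y=(x^2,x^1)$.
Here $K=(1,1)$, and we choose $v=\cos(x^3)u^1$ and $w=u^2$. From
\[
  x^3=\arctan\frac{y^2_1}{y^1_1},\qquad
  w=\frac{y^1_1y^2_2-y^2_1y^1_2}{(y^1_1)^2+(y^2_1)^2}
\]
we get $R=(2,2)$, $d=1$ and $\lambda=\cos^2(x^3)/v$. The map
\eqref{eq:form} is
\[
  y=(x^2,\ x^1),\qquad
  y_1=\bigl(v,\ v\tan(x^3)\bigr),\qquad
  y_2=\Bigl(v_1,\ v_1\tan(x^3)+\frac{vw}{\cos^2(x^3)}\Bigr).
\]
Points with $x^3=0$ are not generic, because $\partial_uy^2_1$ vanishes
there. The map is nevertheless a local diffeomorphism at these points,
as the next appendix explains.

\section{Non-generic points}\label{app:b}

The following supplement is not needed for Section~\ref{se:main}.

\begin{prop}
Let $y=\varphi(x,u)$ be a flat output of the two-input system
\eqref{eq:sys} near a point at which the feedback \eqref{eq:fb} is
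regular. Then the conclusions of Theorem~\ref{thm:main},
Corollary~\ref{cor:lin} and Theorem~\ref{thm:bru} hold near this point,
whether or not it is generic.
\end{prop}

\begin{proof}
Genericity was used twice: to cancel $\lambda$ in \eqref{eq:key}, and
to obtain $r_2-k_2=\#R-n$ by interchanging the components. Take a small
neighborhood on which \eqref{eq:fb} is regular. Let $q$ range over its
generic points, with multi-indices $K(q)$ and $R(q)$. These points are
dense, so by continuity $k_j=\min_qk_j(q)$ and $r_j=\max_qr_j(q)$.
Theorem~\ref{thm:main} at $q$ gives
\[
  r_1(q)=n-k_2(q),\qquad r_2(q)=n-k_1(q).
\]
The first equation yields $r_1=n-k_2$, which is $r_2-k_2=\#R-n$. Since
\eqref{eq:fb} is regular, $k_1(q)=k_1$ for all $q$, and the second
equation yields $r_2(q)=r_2$ for all $q$. Thus $\lambda\neq0$ at every
$q$. So \eqref{eq:key} forces $\partial_{w_l}H=0$ on a dense set, and
by continuity everywhere. The remaining arguments are unchanged.
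\end{proof}

\end{document}
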